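# The Price of Compression in Large-Scale Continuous Optimisation with Inexact Fitness Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large-scale estimation of distribution algorithms (EDAs) and evolution strategies replace the full covariance matrix by something smaller. We prove that, when fitness values are slightly inexact, such savings have a superpolynomial worst-case cost on the shifted and rotated ellipsoid. Let $d$ be the dimension, and let the condition number $\kappa$ be superpolynomial in $d$, with $\ln\kappa=d^{o(1)}$. Consider any randomised algorithm that keeps at most $d^{2-\epsilon}$ bits between evaluations, for fixed $0<\epsilon<1$. Under worst-case, possibly history-dependent, relative errors of size $d^{-a}$, it needs $\kappa^{\epsilon/(2a)-o(1)}$ evaluations merely to halve the initial fitness. Under independent log-normal noise of fixed strength at most 1, the optimal number of evaluations is $\exp(\Theta(\sqrt{\ln\kappa\ln d}))$. A lower bound of this form also holds for a fixed, noise-free, rounded ellipsoid. In contrast, $d^{2+o(1)}$ bits allow polynomially many evaluations, both under noise and under errors below $1/(400d)$. Some inexactness is necessary for these lower bounds: with exact values, nearly linear memory and polynomially many evaluations suffice.

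**Keywords**

Large-scale optimisation, estimation of distribution algorithms, black-box complexity, memory lower bounds, random projections

## 1 Introduction

Gaussian EDAs and evolution strategies cope with ill-conditioned, nonseparable problems by learning a $d\times d$ covariance matrix. In high dimensions this matrix is expensive to estimate and to store, so most large-scale methods do without it. They keep its diagonal (Ros and Hansen, 2008), some blocks (Dong et al., 2013), or a few directions (Knight and Lunacek, 2007; Loshchilov et al., 2017).

Kabán et al. (2016) proposed to compress the dependencies rather than choose among them. Their EDA builds a rotation-invariant search distribution from random projections of a retained population that can be much smaller than $d$. They observed that severe ill-conditioning remains an obstacle, and suggested that a weighted combination of projections might overcome it. Behind this suggestion lies a general question. Can *any* method with a subquadratic state optimise a rotated ellipsoid at a cost polynomial in $d$ and $\ln\kappa$?

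Runtime analyses of particular strategies (e.g., Morinaga et al., 2021) cannot settle this question. It belongs to memory-restricted black-box complexity (Droste et al., 2006), and the closest results come from a problem of Woodworth and Srebro (2019) on first-order convex optimisation. Marsden et al. (2022) proved a superlinear query bound for memory polynomially below $d^{5/4}$. Blanchard et al. (2023) extended the range to $d^{2-\epsilon}$ for deterministic algorithms, and Chen and Peng (2023) did so for randomised ones. These bounds concern nonsmooth functions, and they are below $d^2$. For feasibility problems with a separation oracle, Blanchard (2024) obtained bounds polynomial in the inverse accuracy. They cover memory $d^{2-\epsilon}$ for deterministic algorithms and $d^{5/4-\epsilon}$ for randomised ones. For regression from random samples, Sharan et al. (2019) conjectured that subquadratic memory forces polynomial dependence on the condition number.

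We answer the question negatively for inexact fitness evaluations. To our knowledge, this is the first superpolynomial evaluation bound in convex optimisation that covers randomised algorithms with $d^{2-\epsilon}$ bits for every $\epsilon>0$. It holds on the standard ellipsoid benchmark, even when the spectrum is known. For noise, and for sufficiently small polynomial errors, we match it up to a constant factor in the exponent. Our oracle supplies values only, so the first-order results above are not special cases of ours.

We borrow two ideas. Marsden et al. (2022) showed that producing many independent vectors nearly orthogonal to a hidden subspace requires much information. Blanchard (2024) nested arguments of this kind so that their costs multiply. Our new ingredient is a chain of low-dimensional caches that answers all queries accurately, while revealing little about the function and giving the algorithm little extra storage.

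Section 2 defines the model and states the main result. Section 3 proves lower and upper bounds for general spectra. Section 4 applies them to the ellipsoid and to existing methods, and Section 5 lists open problems.

## 2 The Challenge of Ill-Conditioning with Limited Memory

Consider the shifted and rotated ellipsoid

$$f(x)=\sum_{i=1}^d h_i\big(u_i^T(x-x^*)\big)^2,\qquad h_i=\kappa^{(d-i)/(d-1)}. \tag{1}$$

The orthonormal basis $u_1,\dots,u_d$ and the optimum $x^*$ are unknown, and $\|x^*\|\le1$.

DEFINITION 1: *An algorithm with $M$ bits has a state $s_t\in\{0,1\}^M$, with $s_1$ fixed, and a random seed $\omega$ independent of $f$. At step $t$ it queries $x_t=\varphi_t(s_t,\omega)$, receives a value $y_t$, and sets $s_{t+1}=\psi_t(s_t,y_t,\omega)$. The maps $\varphi_t,\psi_t$ are arbitrary measurable functions.*

Thus computation between evaluations is free, and so is the storage of random matrices that do not depend on $f$. Rank-based methods are a special case. We consider three kinds of inexactness, each of known size.

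- *Bounded error $\delta$.* The oracle returns any $y_t\in[e^{-\delta}f(x_t),e^{\delta}f(x_t)]$. Its choice may depend on $f$ and on all queries so far. We call such an oracle $\delta$-accurate.
- *Log-normal noise $\sigma$.* Here $y_t=f(x_t)e^{\sigma\xi_t}$, with independent standard Gaussian $\xi_t$. This is the Gaussian noise model of Hansen et al. (2009).
- *Rounding $\sigma$.* Here $y_t=\tilde f(x_t)$ for a fixed function $\tilde f$. At each point, $\tilde f$ rounds a nonzero value of $f$ either up or down to an adjacent integer power of $e^\sigma$. Queries have rational coordinates.

For each model, let $Q(M)$ be the least $T$ such that some algorithm with $M$ bits queries a point with $f(x)\le1/2$ within $T$ evaluations, with probability at least $1/2$. This must hold for every function (1) and every admissible oracle. Our hard instances have $f(0)=1$, so on them the task is to halve the fitness of the origin.

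THEOREM 1 (THE PRICE OF SUBQUADRATIC MEMORY): *Fix $0<\epsilon<1$ and $a>0$. Let $d\to\infty$ with $\ln\kappa/\ln d\to\infty$ and $\ln\kappa=d^{o(1)}$. Put $S=\sqrt{\ln\kappa\,\ln d}$.*

1. *Under bounded error $\delta=d^{-a}$,*
$$Q(d^{2-\epsilon})\ge\kappa^{\epsilon/(2a)-o(1)}.$$
*If $a\ge8$, then also $Q(d^{2-\epsilon})\le\kappa^{O(1/a)}$.*
2. *Under log-normal noise with $d^{-a}\le\sigma\le1$,*
$$e^{(\sqrt\epsilon-o(1))S}\le Q(d^{2-\epsilon})\le e^{O(S)}.$$
3. *Under rounding with $d^{-a}\le\sigma\le1$,*
$$Q(d^{2-\epsilon})\ge e^{(\sqrt{\epsilon/2}-o(1))S}.$$
4. *For a suitable $M=d^{2+o(1)}$, we have $Q(M)\le d^{2+o(1)}$ under bounded error or rounding of size at most $1/(400d)$, and $Q(M)\le d^{O(1)}$ under log-normal noise with $\sigma\le1$.*

All three lower bounds exceed every polynomial in $d$ and $\ln\kappa$.

## 3 Approach to Memory–Evaluation Trade-offs

The lower bound uses only one property of the spectrum, namely that it has many eigenvalues at each of many scales.

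DEFINITION 2: *A spectrum $\kappa=h_1\ge\dots\ge h_d=1$ is $(L,D,\Lambda)$-graded if its indices split into consecutive intervals $I_1,\dots,I_{L+1}$, each of size at least $D$, with the following property. Write $a_j$ for the largest eigenvalue in $I_j$. For every $j\le L$, the first $D$ eigenvalues in $I_j$ are at least $\Lambda a_{j+1}$.*

THEOREM 2 (LOWER BOUND FOR GRADED SPECTRA): *There is an absolute constant $c>0$ with the following property. Let $L,D\ge1$, $M\ge d$ and $0<\delta\le1/2$. Suppose the spectrum is $(L,D,\Lambda)$-graded with*

$$\Lambda\ge\frac{3600L^2d}{D\delta^2}. \tag{2}$$

*Draw $(u_1,\dots,u_d)$ from Haar measure, and let $f(x)=\sum_i h_i(u_i^T(x-u_d))^2$. Put*

$$b=\log_2\kappa+L\log_2d,\qquad r=\left\lfloor\frac{cD^2}{Mb^2}\right\rfloor,\qquad T=r^L.$$

*Then there is a randomised $\delta$-accurate oracle such that, for every algorithm with $M$ bits, with probability at least $0.9$ none of the first $T$ queries lies within distance $3/4$ of the optimum $u_d$.*

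Call a query within this distance a *hit*. Since $f(x)\ge\|x-u_d\|^2$, every query with $f(x)\le1/2$ is a hit. The proof rests on three observations.

- A query is sensitive to a flat part of the spectrum only if it is nearly orthogonal to the steeper parts.
- Producing $n$ sufficiently independent vectors nearly orthogonal to a hidden $D$-dimensional subspace takes about $nD$ bits of information. If $n$ is a large multiple of $M/D$, most of this information must come from new evaluations.
- A quadratic restricted to $n$ dimensions has only about $n^2$ coefficients. Hence about $D/n$ batches of $n$ directions at one scale are needed for each batch at the next.

### 3.1 A Caching Oracle

We may assume $r\ge1$. Set

$$n=\lceil32M/D\rceil,\qquad\gamma=\frac{\delta}{5L},\qquad\zeta=\frac{\gamma}{400LT}.$$

From $r\ge1$ and $M\ge d\ge D$ we get

$$L\le b,\quad D\ge b^2/c,\quad n\le33M/D,\quad nb\le33cD,\quad T\le d^L\le2^b. \tag{3}$$

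By taking $c$ small, we may therefore assume that $D$ exceeds any given constant and that $n\le D/16$.

Let $f_j$ be the part of the sum defining $f$ with indices in $I_j$. For $j\le L$ this is $\sum_{i\in I_j}h_i(u_i^Tx)^2$. Let $K_j$ be the span of the $u_i$ with $i\in I_j\cup\dots\cup I_{L+1}$, and let $P_j$ be the orthogonal projection onto $K_j$.

At each level $j=1,\dots,L+1$, the oracle keeps a subspace $W_j\subseteq K_j$, called its *cache*. Initially every cache is $\{0\}$. Write $\Pi_j$ for the orthogonal projection onto $W_j$, and define

$$F_{L+2}=0,\qquad F_j(x)=(f_j+F_{j+1})(\Pi_jx),\qquad \Phi_j=f_1+\dots+f_j+F_{j+1}. \tag{4}$$

Then $\Phi_{L+1}=f$ and $\Phi_0=F_1$. The function $\Phi_j$ depends only on caches of levels above $j$. These functions always refer to the current caches.

---

**Algorithm 1** The oracle's response to a query $x$

1. For $j=L+1,L,\dots,1$:
   - Draw a fresh $\theta$ uniformly from $[\gamma,2\gamma]$.
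   - Test whether $e^{-\theta}\Phi_j(x)\le\Phi_{j-1}(x)\le e^{\theta}\Phi_j(x)$.
   - If the test fails, *insert* $x$ at level $j$: replace $W_j$ by $W_j+\mathbb RP_jx$.
2. Draw a fresh $\theta_0$ uniformly from $[0,\gamma]$. Return
$$y=\exp\big(\gamma\lfloor(\ln\Phi_0(x)+\theta_0)/\gamma\rfloor\big),$$
or return $0$ if $\Phi_0(x)=0$.
3. If some cache has dimension $n$, let $j$ be the largest such level, and reset $W_1,\dots,W_j$ to $\{0\}$.

---

The resets of $W_j$ divide time into *epochs of level $j$*. An epoch is *full* if $W_j$ has dimension $n$ at its end. Each completed epoch of level $\ell+1$ is a union of epochs of level $\ell$, all of which are full except possibly the last.

Let $\mathcal F_\ell$ be the information consisting of the algorithm's seed, all the oracle's random numbers, and the $u_i$ with $i\in I_1\cup\dots\cup I_{\ell-1}$. It determines $K_1,\dots,K_\ell$ and $f_1,\dots,f_{\ell-1}$. Given $\mathcal F_\ell$, the remaining $u_i$ form a Haar random basis of $K_\ell$.

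### 3.2 Analysis of the Oracle

#### 3.2.1 The Geometry of Inserted Queries

For $\ell\le L$, let $E_\ell\subseteq K_\ell$ be the span of the first $D$ vectors $u_i$ with $i\in I_\ell$.

LEMMA 1: *The oracle is $\delta$-accurate, and every insertion increases the dimension of its cache by one. If the columns of $X\in\mathbb R^{d\times n}$ are the queries inserted at level $\ell+1$ during a full epoch of that level, then $\det(X^TP_\ell X)>0$ and*

$$\det(X^TP_{E_\ell}X)\le\Big(\frac D{8d}\Big)^n\det(X^TP_\ell X). \tag{5}$$

PROOF: Put $q=f_j+F_{j+1}$. This function depends on $x$ only through $P_jx$, so

$$\Phi_j(x)-\Phi_{j-1}(x)=q(P_jx)-q(\Pi_jx).$$

The difference vanishes when $P_jx\in W_j$. Thus an insertion adds a new direction and makes the two values equal. Later insertions at lower levels change neither value. The total logarithmic error is therefore at most $2\gamma(L+1)+\gamma\le\delta$.

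By Eq. (4), $q(x)=\|\Gamma x-v\|^2$ for some $v$ and some $\Gamma$ with $\|\Gamma\|^2\le\sum_{i\ge j}a_i\le2a_j$. Hence, just before an insertion,

$$\frac\gamma3\sqrt{\Phi_j(x)}\le\Big|\sqrt{\Phi_j(x)}-\sqrt{\Phi_{j-1}(x)}\Big|\le\sqrt{2a_j}\,\operatorname{dist}(P_jx,W_j).$$

The first inequality uses the failure of the test and $1-e^{-\gamma/2}\ge\gamma/3$.

Now take $j=\ell+1$. Since $\Phi_j(x)\ge f_\ell(x)\ge\Lambda a_j\|P_{E_\ell}x\|^2$, Eq. (2) gives

$$\|P_{E_\ell}x\|^2\le\frac{18}{\gamma^2\Lambda}\operatorname{dist}(P_jx,W_j)^2\le\frac D{8d}\operatorname{dist}(P_jx,W_j)^2.$$

Multiply over the $n$ insertions. By Hadamard's inequality, the product on the left is at least $\det(X^TP_{E_\ell}X)$. By Gram–Schmidt, the product of the squared distances is $\det(X^TP_{\ell+1}X)$. This determinant is positive and at most $\det(X^TP_\ell X)$. ■

#### 3.2.2 Replaying an Epoch from a Short Record

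The caches at high levels may contain a great deal of information from earlier in the run. We show that little of it can reach the algorithm during a short epoch.

Call a run *regular* if, for each of its first $T$ queries with $f(x)>0$:

- every tested ratio $\Phi_{j-1}(x)/\Phi_j(x)$ differs from both $e^{\theta}$ and $e^{-\theta}$ by more than $\zeta$;
- $\ln\Phi_0(x)+\theta_0$ is at distance more than $\zeta$ from $\gamma\mathbb Z$.

The random numbers are fresh, so each test violates the first condition with probability at most $5\zeta/\gamma$. Each answer violates the second with probability at most $2\zeta/\gamma$. Consequently,

$$\Pr[\text{the run is not regular}]\le12LT\zeta/\gamma=0.03. \tag{6}$$

Call an epoch of level $\ell+1$ *short* if it is full, ends by time $T$ and before the first hit, and contains fewer than $r$ full epochs of level $\ell$.

LEMMA 2 (REPLAY): *For each $\ell\le L$ there is a list of at most $2^{nD/16}$ matrices, determined by $\mathcal F_\ell$, with the following property. In a regular run, the matrix $X$ of Lemma 1 for any short epoch of level $\ell+1$ belongs to the list.*

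PROOF: We describe the epoch by a record, count the records, and reconstruct $X$ from the record and $\mathcal F_\ell$.

*Effect of an insertion.* Represent $f_j$ and $F_j$ by positive semi-definite matrices $H_j$ and $G_j$ acting on $(1,x)\in\mathbb R^{d+1}$. With $\tilde\Pi_j=\operatorname{diag}(1,\Pi_j)$,

$$G_j=\tilde\Pi_j(H_j+G_{j+1})\tilde\Pi_j,\qquad\|G_j\|\le\sum_i\|H_i\|\le4\kappa.$$

An insertion at level $j$ adds a rank-one projection $ww^T$ to $\tilde\Pi_j$. It therefore changes $G_j$ by a matrix of the form $wv^T+vw^T$. For $\ell<j$, the change in $G_\ell$ is obtained by multiplying this matrix by projections on both sides.

Thus every insertion at a level $j\ge\ell$ changes $G_\ell$ by a symmetric matrix of rank at most two and norm at most $4\kappa$. Write the change as

$$\pm v_1v_1^T\pm v_2v_2^T,\qquad\|v_1\|,\|v_2\|\le2\sqrt\kappa.$$

Both vectors lie in $\mathbb R\oplus W_\ell$, taken after the insertion. Each has at most $n+1$ coordinates in the Gram–Schmidt basis given by the order of insertions into $W_\ell$.

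*The record.* Record the starting time of the epoch and the algorithm's state at that time. For each insertion at a level $j\ge\ell$, record its time, its level, the two signs, and the coordinates of $v_1,v_2$. Round these coordinates towards zero to multiples of

$$\xi=\frac{\zeta}{400d^2\sqrt\kappa}.$$

By Eq. (3) and $1/\delta\le\kappa$, each coordinate takes $O(b)$ bits.

A short epoch contains at most $r$ epochs of level $\ell$, and so at most $rn$ insertions at that level. Each higher level makes at most $n$ insertions, since filling its cache ends the epoch. For an absolute constant $c_1$, the record therefore fits into

$$M+c_1(r+L)n^2b\le M+2c_1rn^2b^2\le\frac{nD}{32}+66c_1c\,nD\le\frac{nD}{16}$$

bits, provided $c$ is small.

*The replay.* At the start of the epoch, $W_1,\dots,W_\ell$ are zero. Whenever $W_\ell=\{0\}$, the function $F_\ell$ is the known constant $f(0)=1$. Starting from the recorded state, repeat the following steps.

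1. Compute the algorithm's query.
2. Apply the recorded insertions for this time to $W_\ell$ and to an approximation $\hat G_\ell$ of $G_\ell$.
3. Perform the tests and insertions at levels $\ell-1,\dots,1$, and compute the answer, using $\hat G_\ell$ in place of $G_\ell$.
4. Update the algorithm's state and perform any reset at levels at most $\ell$.

No higher reset occurs before the end of the epoch. Hence these steps need only the record and $\mathcal F_\ell$.

We claim by induction on the steps that the replay reproduces the true queries, answers and caches $W_1,\dots,W_\ell$. Each rounded change has error at most $8\sqrt{(n+1)\kappa}\,\xi$ in operator norm. Between resets of $W_\ell$ there are at most $(L+1)n\le d$ changes. Thus $\|\hat G_\ell-G_\ell\|\le\zeta/50$.

Every value needed in step 3 is a sum of exactly known terms and one value $F_\ell(x')$, where $\|x'\|\le\|x\|$. Since $x$ is not a hit,

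$$1+\|x\|^2\le8\|x-u_d\|^2\le8f(x).$$

So each such value has error at most $0.16\,\zeta f(x)$. At the test of level $j$ we have $\Phi_j(x)\ge e^{-\delta}f(x)\ge f(x)/2$. The error in $\Phi_{j-1}(x)-e^{\pm\theta}\Phi_j(x)$ is therefore less than $\zeta\Phi_j(x)$. In the same way, the error in the final $\ln\Phi_0(x)$ is less than $\zeta$. By regularity, all tests and the answer are reproduced exactly, which proves the claim.

Finally, output the queries at the recorded times of the insertions at level $\ell+1$. The list consists of the outputs of all records for which this procedure is well defined. ■

#### 3.2.3 Short Epochs Do Not Occur

We use the following standard estimates, proved in the Appendix.

LEMMA 3 (RANDOM PROJECTIONS):

*(a) Let $v$ be a uniform unit vector in $\mathbb R^m$, and let $P$ be a fixed orthogonal projection of rank $k$. For every integer $s$ with $0\le2s<k$,*

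$$\mathbb E\|Pv\|^{-2s}\le\Big(\frac m{k-2s}\Big)^s.$$

*(b) Let $E$ be a uniform $D$-dimensional subspace of a Euclidean space of dimension at most $d$. Let $Y$ have $n\le D/2$ fixed, linearly independent columns in that space. Then*

$$\Pr\Big[\det(Y^TP_EY)\le\Big(\frac D{8d}\Big)^n\det(Y^TY)\Big]\le2^{-n\lfloor D/8\rfloor}.$$

LEMMA 4: *The probability that the run is regular and contains a short epoch is at most $0.03$.*

PROOF: Fix $\ell$ and condition on $\mathcal F_\ell$. The list in Lemma 2 is then fixed, and $E_\ell$ is uniform in $K_\ell$. If a regular run has a short epoch of level $\ell+1$, then by Lemma 1 some $X$ on the list satisfies Eq. (5), with $P_\ell X$ of rank $n$. Apply Lemma 3(b) to $Y=P_\ell X$, and sum over the list and the levels. By Eq. (3), the total is at most

$$L\,2^{nD/16-n\lfloor D/8\rfloor}\le D\,2^{-D/32}\le0.03.\qquad■$$

#### 3.2.4 The Optimum Stays Hidden

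LEMMA 5: *With probability at least $0.97$, no hit occurs by time $T$ unless level $L+1$ has already completed a full epoch.*

PROOF: Suppose the first hit occurs by time $T$, after fewer than $n$ insertions at level $L+1$. The times of these insertions and of the hit form a nonempty set $\mathcal T$ of size $k\le n$. There are at most $T^n\le2^{33cD}$ such sets.

Fix $\mathcal T$ and condition on $\mathcal F_{L+1}$. Consider a modified run in which level $L+1$ skips its tests and inserts exactly at the times in $\mathcal T$. If an insertion would add no direction, add a new direction of $K_{L+1}$ by a fixed rule. Stop after the last insertion. In the situation just described, the modified run makes the same queries as the true run.

Let $w_1,\dots,w_k$ be the Gram–Schmidt basis of the final cache $W$. Let $V$ have columns $u_i$, $i\in I_{L+1}$, and put $m=|I_{L+1}|\ge D$. The modified run depends on $V$ only through $F_{L+1}=f_{L+1}\circ\Pi_{L+1}$. Hence $w_{i+1}$ is determined by $V^Tw_1,\dots,V^Tw_i$.

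Given these vectors, induction and Haar invariance show that $V^T$ remains a uniform isometry from the orthogonal complement of $w_1,\dots,w_i$ in $K_{L+1}$ to the orthogonal complement of their images. Thus $V^TW$ is a uniform $k$-dimensional subspace of $\mathbb R^m$. It follows that $\operatorname{dist}(u_d,W)$ has the law of $\|Pv\|$ in Lemma 3(a), with $P$ of rank $m-k$.

If the last query $x$ is a hit, then $\operatorname{dist}(u_d,W)\le\|u_d-P_{L+1}x\|\le3/4$. Take $s=\lfloor D/16\rfloor$, so that $m-k-2s\ge13m/16$. By Markov's inequality, this event has probability at most $(9/13)^s\le2^{-s/2}$. Summing over $\mathcal T$ gives at most $2^{33cD-s/2}\le0.03$. ■

PROOF OF THEOREM 2: With probability at least $0.91$, none of the exceptional events in Eq. (6), Lemma 4 and Lemma 5 occurs. Suppose that in this case there is a hit by time $T$. Then a full epoch of level $L+1$ precedes the first hit. It is not short, so it contains at least $r$ full epochs of level $L$. Repeating the argument down the levels gives $r^L=T$ disjoint epochs of level 1 before the first hit. Each contains a query, which is a contradiction. ■

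### 3.3 Storing versus Recomputing a Preconditioner

Both upper bounds come from one algorithm, which builds a preconditioner as a product of factors. With quadratic memory the factors are stored. With nearly linear memory their entries are recomputed whenever needed. To make recomputation consistent we use the randomly shifted rounding of Saks and Zhou (1999). For linear algebra in small space with an exactly given matrix, see also Liu et al. (2025).

THEOREM 3 (UPPER BOUNDS): *Let $d,\kappa\ge2$ and $0<\tau\le1/2$. Let $f(x)=(x-x^*)^TH(x-x^*)$, where $I\preccurlyeq H\preccurlyeq\kappa I$ and $\|x^*\|\le1$, and let the oracle be $\delta$-accurate.*

*(a) If $\delta\le1/(400d)$, a deterministic algorithm reaches $f(x)\le\tau$ with $O(d^2\ln\kappa\ln d+d\ln(d\kappa/\tau))$ bits and $O(d^2\ln\kappa+d\ln(\kappa/\tau))$ evaluations.*

*(b) If $d$ is sufficiently large, $\delta\le d^{-8}$ and $\kappa\le2^d$, a randomised algorithm reaches $f(x)\le\tau$ with probability $1-O(1/d)$. It uses $O(d\ln^2(d\kappa/\tau))$ bits and*

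$$d^{\,O(1+\ln\kappa/\ln(1/\delta))}\ln(1/\tau)$$

*evaluations.*

PROOF: We may increase $\delta$ to a power of two. In (a), take $1/(400d)\le\delta<1/(200d)$. In (b), take the least power of two that is at least $\delta$ and at least $\min(1/\kappa,d^{-8})$, so that now $\delta\le2d^{-8}$.

Every query below comes with a known bound $v\ge f(x)$, and we need $f(x)$ only to additive error $1.5\,\delta v$. This leaves room to round each answer to $O(\ln(1/\delta))$ bits.

Let $\beta=4\delta$ in (a). In (b), let $\beta$ be a power of two in $[\sqrt\delta,2\sqrt\delta)$. Put $\alpha=2d\beta$. In both cases $\beta\ge4\delta$ and $12\alpha\le1/2$.

*Measuring a matrix.* Suppose $H_A=A^THA\preccurlyeq I$. Let $s$ be the least power of two with $s\ge4\sqrt\kappa/\delta$. The quotient

$$\frac{f(sA(e_i+e_k))-f(sA(e_i-e_k))}{4s^2}$$

is within $\sqrt\kappa/s$ of $(H_A)_{ik}$. Both function values are at most $5s^2$. Two evaluations therefore give an estimate $z_{ik}$ with error at most $4\delta$.

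For an offset $o\in[0,\beta)$ and $i\le k$, set $B_{ik}=B_{ki}=\beta\lfloor(z_{ik}+o)/\beta\rfloor$. Then $\|B-H_A\|\le\alpha$, so $C=B+2\alpha I$ satisfies

$$H_A+\alpha I\preccurlyeq C\preccurlyeq H_A+3\alpha I.$$

*Improving the conditioning.* Let $C_k$ be the leading $k\times k$ block of $C$. Let $R$ be the upper triangular matrix whose $k$th column is $C_k^{-1}e_k/\sqrt{(C_k^{-1})_{kk}}$, padded with zeros. Then $R^TCR=I$ and $\|R\|\le\alpha^{-1/2}$.

Round the entries of $\frac34R$ to a dyadic grid of mesh between $1/(16d)$ and $1/(8d)$, obtaining $\hat R$. The singular values of $C^{1/2}\hat R$ lie in $[1/2,1]$. Thus $H_A\succcurlyeq I/\mu$ implies

$$\frac{I}{4+12\alpha\mu}\preccurlyeq H_{A\hat R}\preccurlyeq I.$$

Choose $A_0$ to be a power of two times $I$, such that $I/(4\kappa)\preccurlyeq H_{A_0}\preccurlyeq I$. Iterate $A_{j+1}=A_j\hat R_j$. After

$$J=\left\lceil\frac{\ln(4\kappa)}{\ln(1/(12\alpha))}\right\rceil$$

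stages we have $\mu\le8+4\kappa(12\alpha)^J\le9$. So $A=A_J$ satisfies $I/9\preccurlyeq H_A\preccurlyeq I$.

*Descending.* Write $x=Az$ and $z^*=A^{-1}x^*$. Start from $z=0$, where $\|z-z^*\|\le3\sqrt\kappa$. Given a dyadic bound $\rho\ge\|z-z^*\|$, use

$$\big(H_A(z-z^*)\big)_i=\frac{f(A(z+\rho e_i))-f(A(z-\rho e_i))}{4\rho}.$$

The function values are at most $4\rho^2$, so we obtain this vector with Euclidean error at most $3\delta\sqrt d\,\rho\le\rho/60$. Subtract it from $z$, and round to a dyadic grid with a further error of at most $\rho/60$. The new distance is at most $(8/9+1/30)\rho\le15\rho/16$. After $O(\ln(\kappa/\tau))$ steps, $f(Az)\le\tau$.

*Storing.* Take all offsets to be zero, and store the $J=O(\ln\kappa)$ matrices $B$, using $O(\ln d)$ bits per entry. This proves (a).

*Recomputing.* In (b) we have $12\alpha\le\delta^{1/4}$. Hence $J=O(1+\ln\kappa/\ln(1/\delta))$ and $J\le d$. For each stage, draw one independent offset uniformly from the multiples of $\delta$ in $[0,\beta)$.

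Consider the ideal sequence of matrices obtained by rounding the exact entries with these offsets. For any one entry, at most nine offsets place it within $4\delta$ of a rounding boundary. So, except with probability $9Jd^2\delta/\beta=O(1/d)$, every admissible measurement of every entry reproduces its ideal rounded value. Each matrix $C$ can then be read repeatedly, one entry at a time.

By Cramer's rule, an entry of $\hat R$ is determined by a constant number of minors of the integer matrix $C/\beta$. Each minor has $O(d\ln(1/\delta))$ bits, and $\ln(1/\delta)=O(\ln(d\kappa))=O(d)$. To compute a minor modulo a prime $p>d$, compute the traces of the first $d$ powers of the submatrix by repeated matrix–vector products, and apply Newton's identities. This is Le Verrier's method, and it stores $O(d)$ residues. Chinese remaindering over successive primes then recovers the minor with $O(d\ln(1/\delta))$ bits and $d^{O(1)}$ entry reads.

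To apply $A_{j+1}$ to a vector, first multiply by $\hat R_j$, generating its entries one at a time, and then apply $A_j$. Each entry read at stage $j$ takes two applications of $A_j$ and two evaluations. If $N_j$ is the number of evaluations needed to apply $A_j$, then

$$N_0=0,\qquad N_{j+1}\le d^{O(1)}(N_j+1).$$

Hence $N_J\le d^{O(J)}$, which gives the evaluation bound. The recursion has depth $J$. Each depth holds a constant number of dyadic vectors with $O(\ln(d\kappa/\tau))$ bits per coordinate, together with the work space for the minors. This gives the memory bound. ■

In particular, if values are exact, or accurate to $\min(1/\kappa,d^{-8})$, then part (b) needs only $d^{O(1)}$ evaluations. The lower bounds of Theorem 1 therefore cannot extend to exact evaluation.

## 4 Consequences for the Rotated Ellipsoid

Sections 4.1–4.3 prove Theorem 1. Throughout, the lower bounds take $M=d^{2-\epsilon}$. They are proved for a random instance, and averaging then gives a fixed instance for each algorithm.

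### 4.1 Bounded Errors

Given $L$ with $(L+1)^2\le d$, put $D=\lfloor d/(L+1)^2\rfloor$. Give each of $I_1,\dots,I_L$ length $\lfloor(d-D)/L\rfloor$, and let $I_{L+1}$ contain the remaining indices. All intervals have size at least $D$. The distance from the $D$th index of one interval to the first index of the next is at least

$$\frac{d-D}{L}-D\ge\frac d{L+1}.$$

The spectrum (1) is thus $(L,D,\kappa^{1/(L+1)})$-graded, and Eq. (2) holds whenever

$$\kappa^{1/(L+1)}\ge7200(L+1)^4/\delta^2. \tag{7}$$

Suppose that $\ln(1/\delta)=\Omega(\ln d)$ and $\ln(1/\delta)=o(\ln\kappa)$. Choose

$$L=\left\lfloor\frac{\ln\kappa}{\ln\big(7200(\ln\kappa)^4/\delta^2\big)}\right\rfloor-1=(1-o(1))\frac{\ln\kappa}{2\ln(1/\delta)}.$$

Then Eq. (7) holds. Moreover, $D=d^{1-o(1)}$ and $b=d^{o(1)}$, so $r=d^{\epsilon-o(1)}$. By Theorem 2, the success probability within $T$ evaluations is at most $0.1$, where

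$$\ln T=(\epsilon-o(1))\frac{\ln d\,\ln\kappa}{2\ln(1/\delta)}. \tag{8}$$

Taking $\delta=d^{-a}$ proves the lower bound in part 1. The upper bound follows from Theorem 3(b), which uses $d^{1+o(1)}$ bits. Theorem 3(a) proves part 4 for bounded errors and for rounding.

### 4.2 Log-Normal Noise

Put $T_0=e^{\sqrt\epsilon S}$ and $\delta=\sigma/(10\sqrt{T_0})$. Given an algorithm for noisy values, run it against the oracle of Theorem 2, multiplying each answer by a fresh $e^{\sigma\xi_t}$ taken from the seed. This needs no extra memory.

Compare this run with a run under true log-normal noise, stopping both at the first hit. Condition on the rotation, the oracle's random numbers and the original seed. Given the same history, the logarithm of the next value is Gaussian with variance $\sigma^2$ in both runs, and the means differ by at most $\delta$. By the chain rule, the Kullback–Leibler divergence over at most $T_0$ evaluations is at most $T_0\delta^2/(2\sigma^2)=1/200$. By Pinsker's inequality, the total variation distance is at most $0.05$.

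The success probability within $\min(T,T_0)$ evaluations is therefore at most $0.15$. Since $2\ln(1/\delta)=(\sqrt\epsilon+o(1))S$, Eq. (8) gives $\ln T=(\sqrt\epsilon-o(1))S$. This is the lower bound in part 2.

For the upper bounds, take an algorithm from Theorem 3 with accuracy parameter $\delta$ and at most $N$ queries. At a query with known bound $v\ge f(x)$, the variable $ye^{-\sigma^2/2}$ has mean $f(x)$ and variance at most $2v^2$. Replace each query by the average of $\lceil200N/\delta^2\rceil$ such variables, each rounded to a multiple of $\delta v/2$. By Chebyshev's inequality, all errors are at most $1.5\,\delta v$ with probability at least $0.99$. The running sums need $O(\ln(N/\delta))$ bits.

With Theorem 3(a), this completes part 4. With Theorem 3(b) and $\delta=e^{-S}$, we have $N=e^{O(S)}$. The total number of evaluations is then $O(N^2/\delta^2)=e^{O(S)}$, which completes part 2.

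### 4.3 A Fixed Rounded Function

For each rational $x$, draw an independent $v_x$ uniformly from $[0,1)$. Where $f(x)>0$, define

$$\tilde f(x)=\exp\big(\sigma\lfloor\sigma^{-1}\ln f(x)+v_x\rfloor\big).$$

Every realisation is an admissible rounding of $f$.

Put $T_0=e^{\sqrt{\epsilon/2}\,S}$ and $\delta=\sigma/(40T_0)$. An algorithm for rounded values can be run against the oracle of Theorem 2 by applying the same formula to each answer, with the table $(v_x)$ included in the seed. This run agrees with the run on $\tilde f$ until some queried point has $\sigma^{-1}\ln f(x)+v_x$ within $\delta/\sigma$ of an integer.

In the run on $\tilde f$, each newly queried point has this property with conditional probability at most $2\delta/\sigma$. So the two runs agree for $T_0$ evaluations with probability at least $0.95$. The success probability within $\min(T,T_0)$ evaluations is again at most $0.15$, and Eq. (8) gives $\ln T=(\sqrt{\epsilon/2}-o(1))S$. Averaging fixes both the rotation and the table. This proves part 3 and completes the proof of Theorem 1. ■

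### 4.4 Implications for Large-Scale Methods

Consider the random projection ensemble EDA of Kabán et al. (2016), with $N'$ retained points and $w$-bit words for coordinates, fitness values and indices. Its offspring are functions of the retained points and the seed. Between evaluations it needs only those points and the indices and values of the best offspring so far, which take $O(N'dw)$ bits.

If $N'\le d^{1-\epsilon}$ and $w=d^{o(1)}$, the lower bounds of Theorem 1 apply with any smaller $\epsilon$. They hold for every projection dimension, ensemble size and rule for weighting the projections. In these evaluation models, weighted combination cannot bring the worst-case cost down to a polynomial in $d$ and $\ln\kappa$. The same conclusion holds for diagonal, block-diagonal, limited-memory and co-evolutionary methods whenever their whole state fits in $d^{2-\epsilon}$ bits.

Even a polylogarithmic saving can be too much. Take

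$$\delta=\frac1{400d},\qquad L=\lceil\ln d\rceil,\qquad\kappa=d^{3(L+1)}.$$

Then Eq. (7) holds for large $d$, with $D=\Theta(d/\ln^2d)$ and $b=\Theta(\ln^2d)$. By Theorem 2, an algorithm with $d^2/\ln^9d$ bits needs $d^{\Omega(\ln\ln d)}$ evaluations under bounded error $\delta$. By Theorem 3(a), $O(d^2\ln^3d)$ bits reduce this to $O(d^2\ln^2d)$ evaluations.

## 5 Outlook and Future Work

With inexact fitness values, the quadratic size of a full covariance model reflects a requirement of the rotated ellipsoid problem itself. An algorithm with substantially less memory must repeatedly rediscover the steep directions before it can examine flatter ones, and these costs multiply across scales. Our bounds are asymptotic and concern large condition numbers. They do not rank algorithms at the dimensions used in current competitions, and they leave room for compressed models on moderately conditioned problems.

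Three questions remain. The first is to find the exact constants in the exponents of Theorem 1. The second is whether a lower bound polynomial in $\kappa$, which we proved for history-dependent errors, also holds for a fixed rounded function. The third is whether a comparable separation holds when inexact gradients are available.

## References

Blanchard, M. (2024). Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

Blanchard, M., Zhang, J., and Jaillet, P. (2023). Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. In *Proceedings of the Conference on Learning Theory*.

Chen, X., and Peng, B. (2023). Memory-query tradeoffs for randomized convex optimization. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

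Dong, W., Chen, T., Tino, P., and Yao, X. (2013). Scaling up estimation of distribution algorithms for continuous optimization. *IEEE Transactions on Evolutionary Computation*, 17(6): 797–822.

Droste, S., Jansen, T., and Wegener, I. (2006). Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, 39:525–544.

Hansen, N., Finck, S., Ros, R., and Auger, A. (2009). Real-parameter black-box optimization benchmarking 2009: Noisy functions definitions. Technical Report RR-6869, INRIA.

Kabán, A., Bootkrajang, J., and Durrant, R. J. (2016). Toward large-scale continuous EDA: A random matrix theory perspective. *Evolutionary Computation*, 24(2): 255–291.

Knight, J. N., and Lunacek, M. (2007). Reducing the space-time complexity of the CMA-ES. In *Proceedings of the Genetic and Evolutionary Computation Conference (GECCO)*, pp. 658–665.

Liu, Y., Nguyen, H.-A., and Yang, J. (2025). Numerical linear algebra in linear space. arXiv preprint.

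Loshchilov, I., Glasmachers, T., and Beyer, H.-G. (2017). Limited-memory matrix adaptation for large scale black-box optimization. arXiv:1705.06693.

Marsden, A., Sharan, V., Sidford, A., and Valiant, G. (2022). Efficient convex optimization requires superlinear memory. In *Proceedings of the Conference on Learning Theory*.

Morinaga, D., Fukuchi, K., Sakuma, J., and Akimoto, Y. (2021). Convergence rate of the (1+1)-evolution strategy with success-based step-size adaptation on convex quadratic functions. arXiv:2103.01578.

Ros, R., and Hansen, N. (2008). A simple modification in CMA-ES achieving linear time and space complexity. In *Proceedings of the International Conference on Parallel Problem Solving from Nature*, pp. 296–305.

Saks, M., and Zhou, S. (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58(2): 376–403.

Sharan, V., Sidford, A., and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. In *Proceedings of the ACM Symposium on Theory of Computing*.

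Woodworth, B., and Srebro, N. (2019). Open problem: The oracle complexity of convex optimization with limited memory. In *Proceedings of the Conference on Learning Theory*.

## Appendix

PROOF OF LEMMA 3: (a) The case $k=m$ is immediate. Otherwise, $\|Pv\|^2$ has the Beta distribution with parameters $k/2$ and $(m-k)/2$. Therefore

$$\mathbb E\|Pv\|^{-2s}=\prod_{i=1}^s\frac{m-2i}{k-2i}\le\Big(\frac m{k-2s}\Big)^s.$$

(b) The ratio $Z=\det(Y^TP_EY)/\det(Y^TY)$ depends on $Y$ only through its column space. By rotation invariance, we may fix $E$ and replace the columns of $Y$ by a uniform orthonormal frame $q_1,\dots,q_n$. Applying Gram–Schmidt to their projections gives

$$Z=\prod_{i=1}^n\|P_{E^{(i)}}q_i\|^2,\qquad E^{(i)}=E\cap\{q_1,\dots,q_{i-1}\}^\perp.$$

Given the earlier vectors, $q_i$ is a uniform unit vector in a space of dimension at most $d$. This space contains $E^{(i)}$, whose dimension exceeds $D/2$. Take $s=\lfloor D/8\rfloor$. By part (a) and successive conditioning,

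$$\mathbb E Z^{-s}\le(4d/D)^{ns}.$$

Markov's inequality now gives $\Pr[Z\le(D/(8d))^n]\le2^{-ns}$. ■
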